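# Provable Unlearning of Entire Topics: Forgetting Is Harder than Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearning is often meant to remove a subject from a language model, whereas certified methods remove a list of documents. We determine the statistical cost of removing a subject. A model has unlearned a topic if its distribution would be nearly the same had that topic's content been different. Consider well-conditioned separable topic models with $n$ words, anchor probability $p$, and word probabilities at most $\beta$. Learning each topic to $\ell_1$ error $\alpha$ takes $\tilde O((n+1/p)/\alpha^2)$ short documents. We prove that reaching the same accuracy while unlearning a topic takes $\tilde\Theta(n^2\beta/(p\alpha^2))$ documents, which can be quadratically or even cubically more. The lower bound holds for algorithms that keep the corpus, retrain from scratch, and are told the unwanted topic exactly. The upper bound comes from a polynomial-time pre-training algorithm after which a topic is unlearned by deleting its column, with a guarantee that survives arbitrary fine-tuning. Finally, we find the exact asymptotic cost of forgetting in every regular parametric language model.

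## 1 Introduction

Pre-trained models acquire knowledge that their providers may later need to withdraw, such as the contents of a novel (Eldan & Russinovich, 2023) or a hazardous area of science (Li et al., 2024). This knowledge is spread across many documents and mixed with material that should be kept. Existing removal methods are fragile, and a little fine-tuning can restore what they appeared to erase (Łucki et al., 2024).

Certified unlearning answers a different request. It takes a list of documents and imitates retraining without them (Cao & Yang, 2015; Sekhari et al., 2021). Wei et al. (2025) brought this guarantee to pre-training and fine-tuning by studying topic models. They closed by calling for definitions better suited to generative models, and noted that their analysis does not reach autoregressive ones.

Their setting allows the harder request to be stated exactly, because a subject is a column of the topic matrix. It may seem that one can learn the matrix and delete that column. However, the estimation errors in the other columns depend on the deleted topic. We show that this dependence cannot be avoided unless the corpus is much larger than learning requires. *This paper gives matching upper and lower bounds on the amount of data needed to forget a topic.*

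### 1.1 Overview of Results

Each topic is a distribution over $n$ words with entries at most $\beta$. It gives probability at least $p$ to its anchor words, which occur in no other topic. We require the released model to be $(\epsilon,\delta)$-indistinguishable across any two ground truths that differ only in the forgotten topics. The retained topics must be accurate to $\ell_1$ error $\alpha$. In this overview, document length and conditioning are constant.

**Main Result 1** (Informal version of Theorems 1–3). Learning takes $\tilde O((n+1/p)/\alpha^2)$ documents. For $0\le\epsilon\le1$, the number of documents needed to unlearn a topic is
$$\tilde\Theta\left(\frac{n^2\beta}{p\,\alpha^2}\right).$$
The lower bound also applies when only a fine-tuned predictor is released.

| Regime | Sufficient for learning | Necessary and sufficient for forgetting |
|---|---|---|
| $\beta\asymp 1/n$, $p\asymp1$ (many anchors) | $n$ | $n$ |
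| $\beta\asymp p\asymp 1/n$ (one typical word as anchor) | $n$ | $n^2$ |
| $\beta=1$, $p\asymp 1/n$ (unrestricted topics) | $n$ | $n^3$ |

*Table 1: Numbers of documents for small constant $\alpha$, up to logarithmic factors.*

The cause of the gap is general. Let a model have retained parameters $u$ and forgotten parameters $v$, and let $\Sigma(u,v)$ be the Cramér–Rao covariance for estimating $u$.

**Main Result 2** (Informal version of Theorem 5). In every regular model, the optimal squared error from $m$ documents is asymptotically
$$\frac1m\max_{u,v}\operatorname{tr}\Sigma(u,v)\ \text{ for learning},\qquad \frac1m\max_u\min\{\operatorname{tr}\Gamma:\Gamma\succeq\Sigma(u,v)\ \forall v\}\ \text{ for forgetting}.$$

We draw three lessons. (1) Filtering a corpus and retraining need not remove a topic, even when the filter knows the topic perfectly. (2) With enough data, one can pre-train so that ablation is certified unlearning. (3) Forgetting is expensive when the unwanted knowledge controls the *direction* of the errors in the retained knowledge.

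## 2 Topic Models

### 2.1 Problem Description

We use the model of Arora et al. (2012). The columns $A_1,\dots,A_r$ of $A\in\mathbb R^{n\times r}$ are distributions over words. A document draws topic weights $W\sim\mathcal D$ and then $L\ge2$ independent words from $AW$. A corpus $S$ consists of $m$ independent documents. Let $R=\mathbb E[WW^\top]$. The first two words of a document have joint distribution $Q=ARA^\top$, and each has marginal distribution $f=Q\mathbf 1$.

**Assumption 1.** The pair $(A,\mathcal D)$ satisfies the following.

1. *Separability.* There are disjoint sets of words $P_1,\dots,P_r$ with $A_k(P_k)\ge p$ and $A_l(P_k)=0$ for $l\ne k$.
2. *Conditioning.* $\|ARx\|_1\ge\gamma\|x\|_1$ for all $x$.
3. *Spread.* Every entry of $A$ is at most $\beta$.

The third condition is vacuous for $\beta=1$, and always $\beta\ge1/n$. Our $\gamma$ conditions $AR$ rather than $R$, so constant $\gamma$ means that topics differ in their overall use of words. Taking $x=e_k$ gives $\mathbb EW_k\ge\gamma$. Hence
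$$r\le1/\gamma,\qquad A_{ik}\le f_i/\gamma,\qquad Q_{ij}\le f_if_j/\gamma,\qquad f_i\le\beta.\tag{1}$$
The sets $P_k$ serve as the names of the topics. They are known to the algorithms, except where Theorem 4 says otherwise.

### 2.2 Downstream Adaptation

As in Wei et al. (2025), a task has a ground-truth head $w^\star\in\mathbb R^r$. Head tuning fits a vector $w$ on a learned base $\hat A$ and releases the predictor $B=\hat Aw$. We measure its error by $\|B-Aw^\star\|_1$.

## 3 Unlearning

**Definition 1** (Dwork & Roth, 2014). Random variables $Y,Y'$ are *$(\epsilon,\delta)$-indistinguishable* if $\Pr[Y\in E]\le e^\epsilon\Pr[Y'\in E]+\delta$ for every event $E$, and likewise with $Y,Y'$ exchanged.

A learning algorithm $\mathcal A$ produces a model and side information $T(S)$, which may be the whole corpus. An unlearning algorithm $\mathcal U$ receives these together with a set $F\subset[r]$ of topics.

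**Definition 2** (Utility-preserving topic unlearning). The pair $(\mathcal A,\mathcal U)$ performs *$(\epsilon,\delta)$-topic unlearning with error $\alpha$* if, for every $F$, the output $\hat A=\mathcal U(F,\mathcal A(S),T(S))$ has the following properties on models satisfying Assumption 1.

1. If two models have the same $\mathcal D$ and the same columns outside $F$, their outputs are $(\epsilon,\delta)$-indistinguishable.
2. For each $k\notin F$, $\mathbb E\|\hat A_k-A_k\|_1\le\alpha$.

Probabilities are over both the corpus and the algorithms.

The first condition is an instance of Pufferfish privacy (Kifer & Machanavajjhala, 2014). It protects the forgotten topics from an observer who may know all the retained ones. We will use the Gaussian mechanism in the following form.

**Lemma 1.** Suppose $Y,Y'$ can be coupled so that $\|Y-Y'\|_2\le\Delta$ with probability at least $1-\delta/2$. If $\Delta^2/\sigma^2\le\min\{\epsilon,\epsilon^2/(8\log(2/\delta))\}$, then adding independent $\mathcal N(0,\sigma^2I)$ noise makes them $(\epsilon,\delta)$-indistinguishable.

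*Proof.* Condition on a pair at distance $t\sigma\le\Delta$. The log-likelihood ratio has law $\mathcal N(t^2/2,t^2)$, so it exceeds $\epsilon$ with probability at most $\delta/2$. Average over the coupling. ∎

## 4 Learning and Unlearning Topics

**Notation.** Unmarked norms are Euclidean or operator norms. $\tilde O$ hides polynomial factors in $1/\gamma$, and hence in $r$, and polylogarithmic factors in $n,1/p,1/\alpha,1/\delta$. Our algorithms use only the first two words $(i,j)$ of each document, and every step uses fresh documents. Running times assume real arithmetic.

### 4.1 Learning Algorithm and Guarantees

We first write each topic as the solution of a linear system whose coefficients are expectations. The algorithm has three phases.

1. **Embed the words.** Compute a spectral embedding $Z\in\mathbb R^{n\times r}$ whose rows $Z_j$ have norm at most one.
2. **Form the constraints.** Estimate $\pi_l=f(P_l)$ by $\hat\pi_l$. For a fixed topic $k$, let $\Phi\in\mathbb R^{n\times r}$ have column $k$ equal to $\mathbf 1$ and each other column $l$ equal to $\mathbf 1_{P_l}/\hat\pi_l$. Write $\Phi_i$ for its rows.
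3. **Estimate the system.** Let $\hat N$ be an empirical estimate of $N=\Phi^\top QZ=\mathbb E[\Phi_iZ_j^\top]$.

**Lemma 2.** Let $\rho=100/\gamma^5$ and $\eta\le1/(16\rho)$. With $\tilde O(n+1/(p\eta^2))$ documents, the following hold for every $k$ with probability at least $1-\delta$:
$$A_k=QZN^{-1}e_k,\qquad\|N^{-1}\|,\|\hat N^{-1}\|\le\rho,\qquad\|\hat N-N\|\le\eta,\qquad \mathbb E\|\Phi_i\|^2,\ \max_i\|\Phi_i\|\le\rho/p.$$

Substituting empirical estimates gives our benchmark. Both statements are proved in Appendix A.

**Theorem 1** (Learning Guarantee). A polynomial-time algorithm learns each topic to expected $\ell_1$ error $\alpha$ from $\tilde O((n+1/p)/\alpha^2)$ documents.

### 4.2 Limits of Unlearning

**Theorem 2** (Lower Bound). There is a universal $c>0$ with the following property. Let $r=2$, $\gamma\le1/128$, $p\le1/8$, $6/n\le\beta\le1$, and $|P_1|=|P_2|=\lceil2p/\beta\rceil$. Let $\alpha\le10^{-5}$, $\delta\le0.1$, and $1+\epsilon\le cn$. Then $(\epsilon,\delta)$-topic unlearning with error $\alpha$ requires
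$$m\ \ge\ \frac{c\,n^2}{L\,p\,\alpha^2(1+\epsilon)}\cdot\min\Big\{\beta,\frac1{1+\epsilon}\Big\}.$$
This holds even if the algorithms receive the forgotten column as an additional input.

**Proof sketch.** Appendix B has the full proof. Mix a small multiple $\eta$ of the forgotten topic, without its anchors, into the retained topic, and adjust the topic weights to compensate. The resulting change in the documents is invisible when $\eta\ll1/\sqrt{mp}$. The algorithm therefore behaves alike in two worlds whose retained topics differ by a copy of the forgotten one. In at least one world, its error must be correlated with the forgotten topic.

Hiding this correlation calls for noise of size $\eta\|A_2\|\approx\sqrt{\beta/(mp)}$ on every word, which costs $n\sqrt{\beta/(mp)}$ in $\ell_1$ error. The proof makes this precise for arbitrary algorithms with three explicit correlation tests.

### 4.3 Unlearning Algorithm and Guarantees

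The Gaussian mechanism alone does not match Theorem 2. Masking the whole sampling error takes order $n^2$ documents even in the first row of Table 1, and the cost grows polynomially as the permitted leakage tends to zero. We instead solve the linear system so that the error has a *prescribed distribution*.

**Proposition 1** (Solving with Gaussian error). Let $J$ be a random $d\times d$ matrix with $\|\mathbb EJ\|\le1/8$, $\|J\|\le K$, and $\mathbb E(y^\top Jx)^2\le V$ for all unit vectors $x,y$. Let $\|b\|\le1$ and $\sigma\le1/\sqrt d$. For a suitable $\ell=O(\log\frac{2+V+K}{\sigma\delta})$, Algorithm 1 uses $O(\ell^4(V/\sigma^2+K/\sigma+1))$ copies of $J$, and its output is within total variation distance $\delta$ of
$$\mathcal N\big((I-\mathbb EJ)^{-1}b,\ \sigma^2I\big).$$

The algorithm calls a subroutine $\mathrm{Mean}_{\sigma_0}(X)$, given in Appendix C. It uses fresh copies of $X$ to simulate $\mathcal N(\mathbb EX,\sigma_0^2I)$.

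> **Algorithm 1** (Solver)
>
> 1. Set $\sigma_0=\sigma/(2\sqrt\ell)$ and $P(z)=(2-z)\sum_{j<\ell}z^{2j}$. Let $a_j$ be the Taylor coefficients of $a(z)=\sqrt{4\ell-P(z)}$ at zero.
> 2. Draw one vector $g\sim\mathcal N(0,\sigma_0^2I)$ and set $x_0=0$.
> 3. For $t=0,\dots,\ell-1$, set
> $$y_t=x_t-b-\mathrm{Mean}_{\sigma_0}(Jx_t),\qquad x_{t+1}=x_t-y_t+\mathrm{Mean}_{\sigma_0}(J^\top y_t)+a_{\ell-1-t}\,g.$$
> 4. Return $x_\ell$.

This is noisy gradient descent for least squares. Its accumulated noise has a covariance that depends on the unknown matrix. The repeatedly injected vector $g$ passes through the same matrix, and the coefficients $a_j$ make the two covariances sum to a multiple of the identity, up to an exponentially small error.

> **Algorithm 2** (Pre-training and unlearning)
>
> *Pre-training.* Apply Lemma 2 with $\eta=1/(16\rho)$, and set $\sigma=\alpha/(2n)$. For each $k$, run Algorithm 1 with noise level $\sigma/(16\rho\sqrt\beta)$ on
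> $$J=\begin{pmatrix}0&e_iZ_j^\top/(16\sqrt\beta)\\0&I-\hat N^{-1}\Phi_iZ_j^\top\end{pmatrix},\qquad b=\frac1\rho\begin{pmatrix}0\\\hat N^{-1}e_k\end{pmatrix}.$$
> Let $\bar A_k$ be $16\rho\sqrt\beta$ times the first $n$ coordinates of the result. Let $\hat A_k$ be a nearest probability vector in $\ell_1$.
>
> *Unlearning.* Delete the columns in $F$.

**Theorem 3** (Optimal Topic Unlearning). With $\tilde O(n^2\beta/(p\alpha^2))$ documents, the matrix $\bar A$ is within total variation distance $\min\{\delta/2,\alpha/10\}$ of $A+\sigma\Xi$, where $\Xi$ has independent standard Gaussian entries. Consequently, Algorithm 2 performs $(0,\delta)$-topic unlearning with error $\alpha$. It runs in polynomial time and keeps no side information.

**Proof.** The first claim is proved in Appendix C. We derive its consequences here.

*Indistinguishability.* The retained columns of $A+\sigma\Xi$ have a law that depends only on the retained topics. Two models sharing those topics therefore give outputs within distance $\delta$. This is true even if the second model has different topic weights or lacks the topics in $F$ altogether.

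*Utility preservation.* Projection at most doubles the error, and probability vectors are within $\ell_1$ distance two of each other. The expected error is at most $2n\sigma\sqrt{2/\pi}+\alpha/5\le\alpha$. ∎

When $\epsilon>0$, the anchors can also be learned from the data. Appendix D proves the following.

**Theorem 4.** For $\epsilon>0$, a polynomial-time algorithm performs $(\epsilon,\delta)$-topic unlearning with error $\alpha$ from
$$\tilde O\left(\frac{n^2\beta}{\alpha^2}\Big(1+\frac1{p\min\{\epsilon,\epsilon^2\}}\Big)+\frac1{p\alpha^2}\right)$$
documents. The same bound holds when each $P_k$ is a single unknown word. In that case, a request names each forgotten topic by its anchor, and the retained columns are returned in random order.

Thus the rate in Main Result 1 is also tight for unknown anchors at constant $\epsilon$. In the second row of Table 1, Theorems 2–4 determine the entire tradeoff:
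$$m=\tilde\Theta\left(\frac{n^2}{\alpha^2(1+\epsilon)}\right)\qquad\text{whenever }1\le1+\epsilon\le cn.$$
At the sample size of Theorem 1, every accurate algorithm in this regime has $\epsilon=\tilde\Omega(n)$. Its leakage is comparable to the number of parameters in the forgotten topic.

## 5 Unlearning with respect to a Downstream Task

Wei et al. (2025) obtain a better document-deletion guarantee when only the predictor $B$ is released. For topics, this restriction cannot improve the worst-case dependence on $n,p,\beta,\alpha$. On the other hand, fine-tuning cannot undo the guarantee of Theorem 3.

**Corollary 1.**

1. Theorem 2 holds for algorithms that release only a predictor with $\mathbb E\|B-Aw^\star\|_1\le\alpha$ for the task $w^\star=e_1$.
2. Apply any procedure to the unlearned model of Algorithm 2 and to any data independent of the pre-training run. Its output can be simulated within total variation distance $\delta$ from those data and the true retained topics alone.
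3. Keep the base $\hat A$ of Algorithm 2 frozen, set $w_F=0$, and fit the other coordinates on independent data whose law does not depend on the forgotten topics. Then $B=\hat Aw$ satisfies the first condition of Definition 2 with $\epsilon=0$.

*Proof.* In (1), $B$ is an estimate of $A_1$, which is all that Appendix B uses. For (2), run the procedure on the projected retained columns of $A+\sigma\Xi$. In (3), $B$ is a function of the retained columns and the downstream data, so Theorem 3 applies by post-processing. ∎

The data in (2) may concern the forgotten topic. Relearning that topic from the unlearned model is thus no easier than learning it with knowledge of only the retained topics.

## 6 Unlearning in General Language Models

Let $P_\theta$ be a distribution on a finite set of documents, for example a smoothly parametrized autoregressive model on strings of length $L$. Write $\theta=(u,v)$, where $u\in\mathbb R^d$ is retained and $v$ is forgotten. Each ranges over a compact convex set with nonempty interior.

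Call the model *regular* if $\theta\mapsto P_\theta$ is injective, is positive and twice continuously differentiable near the parameter set, and has nonsingular Fisher information $\mathcal I(\theta)$. Let $\Sigma(u,v)$ be the $u$-block of $\mathcal I(\theta)^{-1}$, and define
$$\mathcal V(u)=\min\{\operatorname{tr}\Gamma:\Gamma\succeq\Sigma(u,v)\text{ for all }v\},\qquad\mathcal V=\max_u\mathcal V(u).$$
An estimator *$(\epsilon,\delta)$-unlearns $v$* if its outputs under $(u,v)$ and $(u,v')$ are always $(\epsilon,\delta)$-indistinguishable. Its normalized risk is $\mathcal R_m=m\sup_\theta\mathbb E_\theta\|\hat u-u\|^2$.

**Theorem 5** (A Cramér–Rao Bound for Forgetting). In every regular model:

1. Estimators that $(\epsilon,\delta_m)$-unlearn $v$ with $\delta_m\to0$ satisfy $\liminf_m\mathcal R_m\ge e^{-\epsilon}\mathcal V$.
2. For every $\kappa>0$, there are estimators that $(0,\delta_m)$-unlearn $v$ with $\delta_m\to0$ and $\limsup_m\mathcal R_m\le\mathcal V+\kappa$.

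The proof is in Appendix E. Without unlearning, the classical minimax constant is $\max_\theta\operatorname{tr}\Sigma(\theta)$. A learner pays for the largest error ellipsoid, whereas an unlearner pays for one ellipsoid containing those of all values of $v$. The ratio lies between $1$ and $d$.

## 7 Related Works

**Provable unlearning.** Tight rates for deleting specified examples are known in several convex settings (Huang & Canonne, 2023; Regehr et al., 2026). Our setting comes from Wei et al. (2025). Retraining meets the indistinguishability requirement of these works by definition, but it is subject to Theorem 2.

**Removing distributions and concepts.** Allouah et al. (2026) and Pandey & Kulkarni (2026) edit data to be far from an unwanted distribution and close to a retained one. Block et al. (2026) estimate the retained component of a mixture while controlling error where the unwanted component concentrates. These works start from samples marked as wanted or unwanted. We treat topics mixed within unlabelled documents, and constrain the law of the released parameters. Our criterion follows Pufferfish privacy and its distributional variants (Kifer & Machanavajjhala, 2014; Kawamoto & Murakami, 2019; Zhang et al., 2022).

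**Techniques.** Our correlation tests are inspired by fingerprinting (Bun et al., 2014). Edmonds et al. (2020) and Nikolov & Tang (2024) derive enclosing-ellipsoid bounds for private mean estimation one direction at a time, and Theorem 5 applies that idea to nuisance parameters. Frequency-normalized spectral embeddings appear in Huang et al. (2018) and Ke & Wang (2024). The subroutine Mean combines signed kernels (Lou et al., 2025), Poisson product estimators (see Chen et al., 2026), and noise with complementary covariance (Ahn et al., 2012).

## 8 Conclusion

Forgetting a topic can take polynomially more data than learning it, whatever computation or storage is available. At the optimal sample size, pre-training can make topics removable by deleting their columns.

The results have several limits. The dependence on $r$, $\gamma$ and long document lengths is not tight, and Theorem 3 requires known anchors. Theorem 5 is asymptotic and assumes identifiability. Our guarantees concern a fixed request and an observer who sees neither the corpus nor the earlier model, and they do not imply document-level privacy. Finite-sample bounds for overparametrized autoregressive models remain open.

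## References

- Ahn, Korattikara, Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. ICML, 2012.
- Allouah, Guerraoui, Koyejo. Distributional machine unlearning via selective data removal. ICLR, 2026.
- Arora, Ge, Moitra. Learning topic models: going beyond SVD. FOCS, 2012.
- Block, Mohri, Mokhtari, Shakkottai. Temper-then-tilt: principled unlearning for generative models through tempering and classifier guidance. arXiv:2602.10217, 2026.
- Bun, Ullman, Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Cao, Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.
- Chen, Chewi, Daskalakis, Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
- Dwork, Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- Edmonds, Nikolov, Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
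- Eldan, Russinovich. Who's Harry Potter? Approximate unlearning in LLMs. arXiv:2310.02238, 2023.
- Gillis, Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. IEEE TPAMI, 2014.
- Huang, Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886, 2023.
- Huang, Kakade, Kong, Valiant. Recovering structured probability matrices. ITCS, 2018.
- Kawamoto, Murakami. Local obfuscation mechanisms for hiding probability distributions. ESORICS, 2019.
- Ke, Wang. Using SVD for topic modeling. JASA, 2024.
- Kifer, Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. ACM TODS, 2014.
- Li et al. The WMDP benchmark: measuring and reducing malicious use with unlearning. ICML, 2024.
- Lou, Bresler, Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025.
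- Łucki et al. An adversarial perspective on machine unlearning for AI safety. arXiv:2409.18025, 2024.
- Nikolov, Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS, 2024.
- Pandey, Kulkarni. Statistical unlearning of distributions: a hypothesis testing approach. arXiv:2605.16645, 2026.
- Regehr, Kamath, Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- Sekhari, Acharya, Kamath, Suresh. Remember what you want to forget: algorithms for machine unlearning. NeurIPS, 2021.
- Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Van Trees. *Detection, Estimation, and Modulation Theory, Part I.* 1968.
- Wei, Malladi, Arora, Sanyal. Provable unlearning in topic modeling and downstream tasks. ICLR, 2025.
- Yu, Wang, Samworth. A useful variant of the Davis–Kahan theorem for statisticians. Biometrika, 2015.
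- Zhang, Ohrimenko, Cummings. Attribute privacy: framework and mechanisms. FAccT, 2022.

## Appendix A: The Learning Algorithm

### A.1 Preliminaries

We use three standard facts about $d\times d$ matrices.

- *Matrix Bernstein* (Tropp, 2012). If $\|X\|\le K$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le V$, then the average of $O((V/\eta^2+K/\eta)\log(2d/\delta))$ copies is within $\eta$ of $\mathbb EX$ with probability at least $1-\delta$.
- *Matrix Chernoff* (Tropp, 2012). Consider a sum of independent positive semidefinite matrices of norm at most $K$, whose expectation has norm at most $\mu$. Its norm exceeds $t\ge\mu$ with probability at most $d(e\mu/t)^{t/K}$.
- *Davis–Kahan* (Yu et al., 2015). Add a symmetric $E$ to a positive semidefinite matrix of rank $r$ with least nonzero eigenvalue $\lambda$. The matrices $U,\hat U$ of top $r$ eigenvectors satisfy $\|\hat U-UO\|_F\le\sqrt{8r}\|E\|/\lambda$ for some orthogonal $O$.

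### A.2 Proof of Lemma 2

*The embedding.* Estimate $f$ from $\tilde O(n)$ documents and set $D=\operatorname{diag}(\hat f_i+1/n)$. Then $\operatorname{tr}D=2$, and a Chernoff bound gives $f_i\le2D_{ii}$ for all $i$ with high probability. Put
$$\tilde Q=D^{-1/2}QD^{-1/2},\qquad Y=D^{-1/2}AR.$$
Since $Q\preceq\operatorname{diag}(f)$, we have $\|\tilde Q\|\le2$. Cauchy–Schwarz gives $\|ARx\|_1\le\sqrt2\|Yx\|$, so $\sigma_{\min}(Y)\ge\gamma/\sqrt2$. Since $R^2\preceq R$, we also have $YY^\top\preceq\tilde Q$. Thus $\|Y\|\le\sqrt2$, the two matrices have the same range, and the nonzero eigenvalues of $\tilde Q$ are at least $\gamma^2/2$.

Write $\tilde Q=U\Lambda U^\top$ with $U\in\mathbb R^{n\times r}$. By (1), row $i$ of $D^{-1/2}U=D^{-1}QD^{-1/2}U\Lambda^{-1}$ has norm at most
$$\frac2{\gamma^2}\cdot\frac{f_i}{\gamma D_{ii}}\,\|D^{-1/2}f\|\le\frac6{\gamma^3}.$$
Matrix Bernstein applies to $D^{-1/2}e_ie_j^\top D^{-1/2}$ with $K=n$ and $V=2n$. Symmetrize the empirical average and apply Davis–Kahan. With $\tilde O(n)$ documents, this gives $\|\hat U-UO\|_F\le\gamma/10$.

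Project each row of $D^{-1/2}\hat U$ onto the ball of radius $6/\gamma^3$, obtaining $Z'$. The rows of $D^{-1/2}UO$ lie in this ball, so $\|D^{1/2}Z'-UO\|_F\le\gamma/10$ still holds. Hence $RA^\top Z'=Y^\top D^{1/2}Z'$ has least singular value at least $\gamma/\sqrt2-\sqrt2\gamma/10\ge\gamma/2$. Set $Z=\gamma^3Z'/6$ and $G=RA^\top Z$. Then
$$QZ=AG,\qquad\sigma_{\min}(G)\ge\gamma^4/12.\tag{2}$$

*The system.* We have $\pi_l=A_l(P_l)\,\mathbb EW_l\ge p\gamma$, so $\tilde O(1/p)$ documents give $\hat\pi_l\in[\pi_l/2,2\pi_l]$. Let $T=\Phi^\top A$. Its row $k$ is $\mathbf 1^\top$. Its row $l\ne k$ is $t_le_l^\top$, where $t_l=A_l(P_l)/\hat\pi_l\ge1/2$. Therefore $Te_k=e_k$ and $\|T^{-1}\|\le4\sqrt r$. As $N=TG$,
$$QZN^{-1}e_k=AT^{-1}e_k=A_k,\qquad\|N^{-1}\|\le48\sqrt r/\gamma^4\le\rho/2.$$
Moreover, $\mathbb E\|\Phi_i\|^2\le1+4r/(p\gamma)$ and $\|\Phi_i\|\le1+2/(p\gamma)$. Both are at most $\rho/p$. Matrix Bernstein now gives $\|\hat N-N\|\le\eta$ from $\tilde O(1/(p\eta^2))$ documents, and this implies $\|\hat N^{-1}\|\le\rho$. A union bound finishes the proof. ∎

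### A.3 Proof of Theorem 1

Let $X=e_i\,Z_j^\top\hat N^{-1}e_k$, whose mean is $A_k'=QZ\hat N^{-1}e_k$. Row $i$ of $QZ$ has norm at most $f_i$, and $\|\hat N^{-1}-N^{-1}\|\le\rho^2\eta$. Hence
$$|A'_{ik}-A_{ik}|\le\rho^2\eta f_i,\qquad\mathbb EXX^\top\preceq\rho^2\operatorname{diag}(f),\qquad\|X\|\le\rho.\tag{3}$$
The average of $m'$ copies of $X$ has expected $\ell_1$ distance at most $\rho^2\eta+\rho\sqrt{n/m'}$ from $A_k$. Make each term at most $\alpha/8$, apply Lemma 2 with failure probability $\alpha/4$, and project onto the simplex in $\ell_1$. ∎

## Appendix B: Proof of Theorem 2

We forget topic 2.

### B.1 Two families of models

Let $n_0=\lfloor n/5\rfloor$. For small enough $c$, $n$ is large, $1/n_0\le\beta$, and $|P_1|+|P_2|\le n/5$. Choose four further disjoint sets of words $C_0,\dots,C_3$, each of size $n_0$. Define
$$s=\max\Big\{\frac1{8\beta},\,2400(\epsilon+6)\Big\},\quad q=\frac s{n_0},\quad\tau=\sqrt{\frac{600(\epsilon+6)}s},\quad h=\frac{40\alpha}{n_0},\quad\eta=8sh\tau.$$
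Then $q\le1/2$, $\tau\le1/2$, $\eta\le80\alpha\le0.1$, and $321hn_0\le1/4$.

Call $\xi\in\{0,1\}^{C_3}$ *valid* if it has at most $2s$ ones. For valid $\xi$ and $u,u^+\in[0,321]^{C_3}$, define probability vectors $A_1^-,A_2,A_2^\circ,A_1^+$ by the following table. The mass of each set other than $C_3$ is spread uniformly, and all remaining mass goes to $C_0$.

| | $P_1$ | $P_2$ | $C_1$ | $C_2$ | word $i\in C_3$ |
|---|---|---|---|---|---|
| $A_1^-(u)$ | $2p$ | $0$ | $1/4$ | $0$ | $hu_i$ |
| $A_2(\xi)$ | $0$ | $p$ | $0$ | $1/4$ | $\xi_i/(8s)$ |
| $A_2^\circ(\xi)$ | $0$ | $0$ | $0$ | $1/4+p$ | $\xi_i/(8s)$ |
| $(1+\eta)A_1^+(u^+)$ | $2p$ | $0$ | $1/4$ | $\eta(1/4+p)$ | $hu_i^+$ |

By construction,
$$(1+\eta)A_1^+(u+\tau\xi)=A_1^-(u)+\eta A_2^\circ(\xi).\tag{4}$$

For each document, let $t$ be uniform on $\{0,1/2\}$. The *minus model* has topics $(A_1^-,A_2)$ and gives weight $t$ to topic 1. The *plus model* has topics $(A_1^+,A_2)$ and gives it weight $(1+\eta)t$.

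Both satisfy separability and spread by inspection. Summing $Ax$ over $C_1$ and over $C_2$ shows that $\|Ax\|_1\ge\|x\|_1/8$. The entries of $R$ are nonnegative and sum to one, and $\det R\ge1/16$, so $\|Rx\|_1\ge\|x\|_1/16$. Thus Assumption 1 holds with $\gamma=1/128$.

### B.2 The corpora are close

Take $u^+=u+\tau\xi$. Given $t$, the word distributions in the two models differ by $t\eta(A_2^\circ-A_2)$, by (4). The minus distribution is entrywise at least $A_2/2$. The $\chi^2$ divergence of the plus distribution from it is therefore at most
$$\frac{\eta^2}4\cdot2(p+4p^2)\le\eta^2p.$$
By convexity and additivity of KL divergence and Pinsker's inequality, the two corpora have total variation distance at most
$$\Delta=\sqrt{mL\eta^2p/2}.\tag{5}$$
The column $A_2$ is the same in both models, so supplying it to the algorithm does not affect this bound.

### B.3 Three correlation tests

Draw all $u_i\sim\mathrm{Unif}[0,320]$ and $\xi_i\sim\mathrm{Bernoulli}(q)$ independently, and set $u^+=u+\tau\xi$. The minus and plus *experiments* run the algorithm on the corresponding model. Let $y$ be its estimate of topic 1, restricted to $C_3$ and divided by $h$. If $\xi$ is invalid, set $y=0$. This has probability at most $e^{-s/3}\le0.01$.

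Let $\psi$ clip a real number to $[-1,1]$, and put
$$\mathcal G=\{i:|y_i-u_i|\le1/2\},\qquad \mathcal J=\{i:\tau\le u_i^+\le320\}.$$
Define three test statistics and a boundary term:
$$S_1=\sum_i(\xi_i-q)\psi(y_i-u_i),\qquad S_2=\sum_{i\in\mathcal G}(\xi_i-q),$$
$$S_3=\sum_{i\in\mathcal J}(\xi_i-q)\psi(y_i-u_i^+),\qquad S_4=\sum_{i\notin\mathcal J}|\xi_i-q|.$$
Call a statistic *large* if its absolute value is at least $\tau s/16$.

*Unlearning makes the tests small.* For fixed coefficients $z_i\in[-1,1]$, Bernstein's inequality gives
$$\Pr\Big[\Big|\sum_i(\xi_i-q)z_i\Big|\ge\frac{\tau s}{16}\Big]\le2e^{-\tau^2s/600}\le0.005e^{-\epsilon}.\tag{6}$$
Modify the minus experiment by using $A_2(0)$ in place of $A_2(\xi)$, and running the algorithm for every $\xi$. Then $\xi$ is independent of $(u,y)$, so (6) applies to $S_1$ and $S_2$. For each $u$ and valid $\xi$, the modified and original models differ only in topic 2. By indistinguishability, in the original minus experiment,
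$$\Pr[\xi\text{ valid and }S_j\text{ large}]\le0.005+\delta\qquad(j=1,2).$$

Conditional on $u^+$, the variables $(\xi_i)_{i\in\mathcal J}$ are still independent $\mathrm{Bernoulli}(q)$, because both values of $\xi_i$ give $u_i^+$ the same density on $[\tau,320]$. The retained topic of the plus model depends only on $u^+$. The same argument therefore gives the bound $0.005+\delta$ for $S_3$ in the plus experiment. By (5), the bound in the minus experiment is $0.005+\delta+\Delta$.

Finally, $\mathbb ES_4=2n_0q(1-q)\tau/320\le\tau s/160$. By Markov's inequality, $S_4$ is large with probability at most $0.1$.

*Accuracy makes a statistic large.* In the minus experiment with valid $\xi$, we have $\mathbb E\|y-u\|_1\le\alpha/h=n_0/40$. So $|\mathcal G|\ge n_0/2$ except with probability $0.1$.

The difference $\psi(x)-\psi(x-\tau)$ is nonnegative, and it equals $\tau$ when $|x|\le1/2$. Consequently,
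$$S_1-\sum_i(\xi_i-q)\psi(y_i-u_i^+)=(1-q)\sum_{i:\,\xi_i=1}\big[\psi(y_i-u_i)-\psi(y_i-u_i-\tau)\big]\ge\frac\tau2\big(S_2+q|\mathcal G|\big).$$
The left side is at most $|S_1|+|S_3|+S_4$. If $|\mathcal G|\ge n_0/2$, it follows that $|S_1|+|S_2|+|S_3|+S_4\ge\tau s/4$, so some statistic is large.

### B.4 Completing the proof

In every outcome of the minus experiment, $\xi$ is invalid, or $|\mathcal G|<n_0/2$, or a statistic is large. Thus
$$1\le0.01+0.1+0.1+3(0.005+\delta)+\Delta.$$
Since $\delta\le0.1$, we get $\Delta\ge0.475$, and so $mL\eta^2p\ge0.45$. Substituting $\eta^2=38400\,h^2s(\epsilon+6)$ proves the theorem. ∎

## Appendix C: Proofs of Proposition 1 and Theorem 3

### C.1 The subroutine Mean

Fix $\ell\ge1$ and an integer $\lambda\ge3\ell$. Let $\nu$ be the signed measure with density $1+t/(2\ell)$ relative to $\mathcal N(0,2\ell)$. Let $\bar\nu$ be its positive part, normalized to a probability measure.

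To compute $\mathrm{Mean}_{\sigma}(X)$, draw $k\sim\mathrm{Poisson}(\lambda)$ and return $0$ if $k>2\lambda$. Otherwise, take copies $X_1,\dots,X_k$ and set $C=2\ell\lambda^{-2}\sum_jX_jX_j^\top$. Return $0$ if $\|C\|>\sigma^2/2$. Otherwise, draw independent $\zeta_j\sim\bar\nu$ and $g\sim\mathcal N(0,I)$, and return
$$\frac1\lambda\sum_j\zeta_jX_j+(\sigma^2I-C)^{1/2}g.$$

**Lemma 3.** Suppose $X\in\mathbb R^d$ satisfies $\|\mathbb EXX^\top\|\le\lambda\sigma^2/(60\ell)$ and $\|X\|\le\lambda\sigma/(2\ell)$. Then $\mathrm{Mean}_\sigma(X)$ is within total variation distance $(\lambda+d+1)e^{-\ell}$ of $\mathcal N(\mathbb EX,\sigma^2I)$.

*Proof.* Scale so that $\sigma=1$, and let $\mu=\mathbb EX$. We may assume $\lambda e^{-\ell}\le1$. Place the samples at the arrival times $t_j$ of a rate-$\lambda$ Poisson process on $[0,1]$, and let $C_t$ be the partial sum defining $C$. Let $\tau$ be the first time that $\|C_t\|>1/2$, or $1$ if there is none. Each jump has norm at most $1/(2\ell)$, so $C_\tau\preceq I$. Define
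$$Y=(1-\tau)\mu+\frac1\lambda\sum_{t_j\le\tau}\zeta_jX_j+(I-C_\tau)^{1/2}g.$$
This equals the output unless one of the two early returns occurs. The first has probability at most $e^{-\lambda/3}\le e^{-\ell}$. By matrix Chernoff applied to $2\lambda$ samples, the second has probability at most $d(2e/15)^\ell\le de^{-\ell}$.

Now replace $\bar\nu$ by $\nu$ in the law of $Y$, which gives a finite signed measure. Since $\int e^{\mathrm izt}\,\nu(dt)=(1+\mathrm iz)e^{-\ell z^2}$, its Fourier transform at $\omega$ is
$$e^{\mathrm i\langle\omega,\mu\rangle-\|\omega\|^2/2}\;\mathbb EM_\tau,\qquad M_t=e^{-\mathrm it\langle\omega,\mu\rangle}\prod_{t_j\le t}\Big(1+\frac{\mathrm i\langle\omega,X_j\rangle}\lambda\Big).$$
The process $M_t$ has independent multiplicative increments of mean one, and it is dominated by the integrable variable $(1+\|\omega\|)^k$. Optional stopping gives $\mathbb EM_\tau=1$. The signed measure is therefore exactly $\mathcal N(\mu,I)$.

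The negative part of $\nu$ has mass at most $e^{-\ell}/\sqrt{4\pi\ell}$, so $\|\nu-\bar\nu\|_1\le e^{-\ell}$. Thus the replacement changes the law of $Y$ in total variation by at most
$$\tfrac12\mathbb E\big[(1+e^{-\ell})^k-1\big]=\tfrac12\big(e^{\lambda e^{-\ell}}-1\big)\le\lambda e^{-\ell}.\qquad∎$$

### C.2 Proof of Proposition 1

Let $H=I-\mathbb EJ$, $x^\star=H^{-1}b$, and $M=I-H^\top H$. Then $\|M\|\le1/3$ and $\|x^\star\|\le8/7$. Take $\ell\ge3$.

*The ideal process.* Suppose first that every call to Mean is exactly Gaussian. Then
$$x_{t+1}-x^\star=M(x_t-x^\star)+z_t+a_{\ell-1-t}\,g,$$
where the $z_t\sim\mathcal N(0,\sigma_0^2(2I-M))$ are independent of each other and of $g$. So $x_\ell$ is Gaussian with mean $x^\star-M^\ell x^\star$ and covariance
$$\sigma_0^2\big(P(M)+a_{<\ell}(M)^2\big),\qquad a_{<\ell}(z)=\sum_{j<\ell}a_jz^j.$$
On the closed complex unit disk, $|P|\le3\ell$. Hence $a$ is analytic there with $|a|\le\sqrt{7\ell}$, and Cauchy's estimate gives $|a_j|\le\sqrt{7\ell}$. For $|z|\le1/3$,
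$$|a-a_{<\ell}|\le\tfrac32\sqrt{7\ell}\,3^{-\ell},\qquad|a+a_{<\ell}|\le\tfrac52\sqrt{7\ell}.$$
Since $P+a^2=4\ell$, the covariance equals $\sigma^2(I+E)$ with $\|E\|\le7\cdot3^{-\ell}\le1/2$. The Gaussian KL formula and Pinsker's inequality bound the distance from $\mathcal N(x^\star,\sigma^2I)$ by
$$\tfrac12\big(\|M^\ell x^\star\|/\sigma+\sqrt d\,\|E\|\big)\le5\cdot3^{-\ell}/\sigma.$$

*The size of the queries.* In the ideal process, every $x_t$ and $y_t$ is Gaussian with mean of norm at most $2$. The covariance of $x_t$ is at most $\sigma_0^2(3\ell+\frac94\cdot7\ell)I\preceq5\sigma^2I$, and that of $y_t$ is at most $7\sigma^2I$. By Gaussian concentration, each has norm at most
$$2+\sqrt7\,\sigma(\sqrt d+\sqrt{2\ell})\le10\sqrt\ell$$
except with probability $e^{-\ell}$.

*The real process.* If $\|x\|\le10\sqrt\ell$, then both $Jx$ and $J^\top x$ have second-moment matrix at most $100\ell VI$ and norm at most $10\sqrt\ell K$. Lemma 3 therefore applies at noise level $\sigma_0$ with
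$$\lambda=\big\lceil24000\,\ell^3V/\sigma^2+40\,\ell^2K/\sigma+3\ell\big\rceil.$$
Couple the real and ideal processes one call at a time. They disagree with probability at most $2\ell(\lambda+d+2)e^{-\ell}$. Since $d\le\sigma^{-2}$, the stated choice of $\ell$ makes the total error at most $\delta$. At most $4\ell\lambda$ samples are used. ∎

### C.3 Proof of the first claim of Theorem 3

Condition on the event of Lemma 2. Row $i$ of $QZ$ has norm at most $f_i$, so $\|QZ\|\le\|f\|\le\sqrt\beta$. Also $\|I-\hat N^{-1}N\|\le\rho\eta=1/16$. Hence $\|\mathbb EJ\|\le1/8$, and $\|b\|\le1$. Direct substitution gives
$$(I-\mathbb EJ)^{-1}b=\Big(\frac{A_k}{16\rho\sqrt\beta},\ \frac{N^{-1}e_k}\rho\Big).$$
For unit vectors $x,y$,
$$|y^\top Jx|\le\frac{|y_i|}{16\sqrt\beta}+1+\rho\|\Phi_i\|.$$
Since $\mathbb Ey_i^2\le\beta$, we may take $V=O(\rho^3/p)$ and $K=O(\beta^{-1/2}+\rho^2/p)$.

The noise level is $\sigma'=\alpha/(32\rho n\sqrt\beta)$, which is at most $1/\sqrt{n+r}$. Because $n\beta\ge1$, both $V/\sigma'^2$ and $K/\sigma'$ are $\tilde O(n^2\beta/(p\alpha^2))$. By Proposition 1, this many documents make $\bar A_k$ close to $\mathcal N(A_k,\sigma^2I)$.

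The $r$ runs use separate documents, so they are conditionally independent. The target law does not depend on $Z$, $\Phi$ or $\hat N$. Dividing the allowed error among Lemma 2 and the $r$ runs proves the claim. ∎

## Appendix D: Proof of Theorem 4

In this appendix, $O(\cdot)$ hides polynomial factors in $1/\gamma$.

*Known anchors.* Let $\sigma=\alpha/(8n)$. For each $k$, apply $\mathrm{Mean}_\sigma$ to the vector $X$ of Appendix A.3. By (3) and Lemma 3, $\tilde O(n^2\beta/\alpha^2)$ documents suffice to couple the resulting matrix with $A'+\sigma\Xi$. Choose the logarithmic factors so that this coupling and Lemma 2 fail with total probability at most $\min\{\delta/4,\alpha/10\}$. Add a second, independent $\mathcal N(0,\sigma^2)$ noise to each entry and project the columns. To unlearn, delete the columns in $F$.

By (3), $\|A_k'-A_k\|_1=O(\eta)$ and $\|A_k'-A_k\|=O(\eta\sqrt\beta)$. Couple two models with the same retained topics by sharing $\Xi$. Before the second noise is added, their retained columns are within Frobenius distance $O(\eta\sqrt\beta)$, except with probability $\delta/2$.

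Choose $\eta$ so that Lemma 1 applies and $\|A_k'-A_k\|_1\le\alpha/8$. This is possible with
$$\frac1{\eta^2}=\tilde O\Big(\frac1{\alpha^2}+\frac{n^2\beta}{\alpha^2\min\{\epsilon,\epsilon^2\}}\Big).$$
The expected error is at most $2(\alpha/8+\sqrt2n\sigma)+\alpha/5\le\alpha$. Adding the cost of Lemma 2 gives the stated bound.

*Unknown anchors.* The construction of $Z$ does not use anchors. Let $v_k$ be row $k$ of $G$ divided by $\mathbb EW_k$. By (2), for each word with $f_i>0$,
$$x_i:=\mathbb E[Z_j\mid i]=\sum_kC_{ik}v_k,\qquad C_{ik}=A_{ik}\,\mathbb EW_k/f_i.$$
The weights $C_i$ are convex, and an anchor of topic $k$ has $x_i=v_k$. The $v_k$ lie in the unit ball, and their matrix has least singular value $s\ge\gamma^4/12$.

Take $\tilde O(1/(p\eta^2))$ documents and keep the words of empirical frequency at least $p\gamma/2$. By Chernoff and Hoeffding bounds, with high probability all $r$ anchors are kept, and every kept word satisfies $f_i\ge p\gamma/4$ and $\|\hat x_i-x_i\|\le\eta$.

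Gillis & Vavasis (2014, Theorem 3) prove the following for such perturbed convex combinations, when the vertices are among them. If $\eta$ is at most a small constant times $s^3/\sqrt r$, their polynomial-time successive projection algorithm returns one input point within $O(\eta/s^2)$ of each vertex. After relabelling, it gives words $i_1,\dots,i_r$ with $\|C_{i_k}-e_k\|=O(\eta)$.

Use the sets $\{i_k\}$ in place of $P_k$. Row $l\ne k$ of $T=\Phi^\top A$ is now
$$\frac{f_{i_l}}{\hat\pi_l}\Big(\frac{C_{i_lk'}}{\mathbb EW_{k'}}\Big)_{k'},$$
which is within $O(\eta)$ of $t_le_l^\top$ for some $t_l\ge1/2$. For $\eta$ below a fixed polynomial in $\gamma$, we get $\|T^{-1}\|=O(1)$ and $\|T^{-1}e_k-e_k\|=O(\eta)$. Since $QZN^{-1}e_k=AT^{-1}e_k$ and $A_{il}\le f_i/\gamma$, the bounds (3) persist with a larger $\rho=\mathrm{poly}(1/\gamma)$. The argument for known anchors then applies.

A requested anchor $i$ is matched to the nearest $\hat x_{i_k}$. This identifies its topic, because distinct vertices are at least $s$ apart. Returning the other columns in uniformly random order removes any dependence on the internal labelling. ∎

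## Appendix E: Proof of Theorem 5

*Lower bound.* We use the matrix inequality of Van Trees (1968). For a smooth, compactly supported prior with finite Fisher information matrix $\mathcal I_0$, every estimator satisfies
$$\mathbb E[(\hat\theta-\theta)(\hat\theta-\theta)^\top]\succeq\big(m\,\mathbb E\,\mathcal I(\theta)+\mathcal I_0\big)^{-1}.$$

Fix $\kappa>0$ and an interior point $u_0$. Choose finitely many interior points $v_j$ so that every $\Sigma(u_0,v)$ is within $\kappa$ in norm of some $\Sigma(u_0,v_j)$. Let $z$ have a smooth density supported in the unit ball, with finite Fisher information $\mathcal I_z$. For $h>0$, consider the priors $\theta=(u_0,v_j)+hz/\sqrt m$.

Project $\hat u$ onto the ball of radius $h/\sqrt m$ around $u_0$. This cannot increase its error under any of these priors. Let $\Gamma_j=m\,\mathbb E[(\hat u-u)(\hat u-u)^\top]$ under prior $j$. By Van Trees, $\Gamma_j$ dominates the $u$-block of $(\mathbb E\,\mathcal I(\theta)+\mathcal I_z/h^2)^{-1}$. So for a large fixed $h$ and all large $m$,
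$$\Gamma_j\succeq\Sigma(u_0,v_j)-\kappa I\quad\text{for all }j.$$

For a unit vector $x$, the quantity $m\langle x,\hat u-u\rangle^2$ lies in $[0,4h^2]$. Given $z$, the parameters under priors $j$ and $1$ differ only in $v$. Integrating the inequality of Definition 1 over level sets gives
$$\Gamma_j\preceq e^\epsilon\Gamma_1+4h^2\delta_mI.$$
Thus, for large $m$, the matrix $e^\epsilon\Gamma_1+3\kappa I$ dominates every $\Sigma(u_0,v)$. It follows that
$$\mathcal R_m\ge\operatorname{tr}\Gamma_1\ge e^{-\epsilon}\big(\mathcal V(u_0)-3d\kappa\big).$$
Moving every constraint by at most $\kappa$ in norm changes $\mathcal V(u)$ by at most $d\kappa$, so $\mathcal V(\cdot)$ is continuous. Let $\kappa\to0$ and take the supremum over $u_0$.

*Upper bound.* Let $\kappa'=\kappa/(2d)$. An optimal matrix for $\mathcal V(u_0)$, plus $2\kappa'I$, dominates $\Sigma(u,v)+\kappa'I$ for all $v$ and all $u$ near $u_0$. A partition of unity therefore gives a continuous function $\Gamma(u)$ with
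$$\Gamma(u)\succeq\Sigma(u,v)+\kappa'I\quad\text{for all }v,\qquad\operatorname{tr}\Gamma(u)\le\mathcal V+\kappa.$$

Let $\hat P$ be the empirical distribution, and let $\bar\theta=(\bar u,\bar v)$ minimize $\|P_{\bar\theta}-\hat P\|$. By regularity and compactness, $\theta\mapsto P_\theta$ is bi-Lipschitz, so $\|\bar\theta-\theta\|=O(\|\hat P-P_\theta\|)$ uniformly. Take one scoring step:
$$(\tilde u,\tilde v)=\bar\theta+\mathcal I(\bar\theta)^{-1}\sum_x\big(\hat P(x)-P_{\bar\theta}(x)\big)\nabla\log P_{\bar\theta}(x).$$
By Taylor's theorem, uniformly in $\theta$,
$$(\tilde u,\tilde v)-\theta=\mathcal I(\theta)^{-1}\sum_x\big(\hat P(x)-P_\theta(x)\big)\nabla\log P_\theta(x)+O(\|\hat P-P_\theta\|^2).\tag{7}$$
With an independent $g\sim\mathcal N(0,I)$, release
$$\hat u=\tilde u+m^{-1/2}\big(\Gamma(\bar u)-\Sigma(\bar\theta)\big)^{1/2}g.$$
Since $\mathbb E\|\hat P-P_\theta\|^4=O(m^{-2})$, equation (7) gives $m\,\mathbb E\|\hat u-u\|^2\to\operatorname{tr}\Gamma(u)$ uniformly. This proves the risk bound.

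For indistinguishability, take any parameters $\theta_m=(u_m,v_m)\to\theta=(u,v)$. By (7) and the central limit theorem, $\sqrt m(\tilde u-u_m)$ converges in law to $\mathcal N(0,\Sigma(\theta))$, and $\bar\theta\to\theta$ in probability. Write $\varphi_C$ for the density of $\mathcal N(0,C)$. The density of $\sqrt m(\hat u-u_m)$ at $y$ is
$$\mathbb E\,\varphi_{\Gamma(\bar u)-\Sigma(\bar\theta)}\big(y-\sqrt m(\tilde u-u_m)\big).$$
The covariance is at least $\kappa'I$, so the integrand is bounded and continuous. The density therefore converges pointwise to $\varphi_{\Gamma(u)}(y)$, and Scheffé's lemma gives convergence in total variation.

By compactness, the distance between the law of $\hat u$ and $\mathcal N(u,\Gamma(u)/m)$ tends to zero uniformly in $(u,v)$. The latter law does not depend on $v$, so $\hat u$ $(0,\delta_m)$-unlearns $v$ with $\delta_m\to0$. ∎
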